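# Convergence thresholds for Generalized Subspace Pursuit, with the sharp constant under an anchored Restricted Diagonal Property

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Generalized Subspace Pursuit (GSP) is a greedy method for minimizing a differentiable cost over $k$-sparse vectors. By a theorem of Dupé and Anthoine, it converges linearly, up to an error term, when the rescaled gradient has the *Restricted Diagonal Property* (RDP) of order $3k$ with a constant at most $\delta_0\approx0.1397$. We prove such convergence for every RDP constant below $0.56$, and give a strongly convex cost with constant $0.635$ on which GSP fails. We also weaken the hypothesis to an *anchored* RDP, which compares each point with the target only. For this property the optimal threshold valid for all $k$ is $\delta_*=\frac12\sqrt{\sqrt{17}-3}\approx0.5299$: GSP converges below it, and every larger constant admits a smooth counterexample.

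**Index Terms**: Sparse optimization, Subspace Pursuit, Restricted Diagonal Property, Non-convex cost, Sharp threshold.

## 1. INTRODUCTION

Greedy algorithms such as Subspace Pursuit (SP) [2] were designed for least squares under the Restricted Isometry Property (RIP). They were later extended to costs that are strongly convex and smooth on sparse vectors [3, 4]. Dupé and Anthoine [1] introduced GSP together with a different hypothesis, the RDP, which puts no upper bound on the curvature along a coordinate. Their theorem requires a constant of about $0.1397$ at most, and they raise the question of improving its constants. They later carried the framework over to operators on Hilbert spaces [5].

To our knowledge, no larger threshold has been published under the RDP. For quadratic costs, the best published condition of order $3k$ that we know for SP is $\delta_{3k}<0.4859$, due to Song, Xia and Liu [6]. Conditions that compare a point with the target only have been used for iterative hard thresholding, under the name of restricted approximate invertibility [7, 8].

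This paper makes two contributions, both for the unmodified algorithm. 1) We find the exact $k$-independent threshold of GSP under a one-point hypothesis that is weaker than the RDP. 2) Under the RDP itself, we raise the threshold to $0.56$ and show that it cannot exceed $0.635$. Its exact value within this interval remains open.

Section 2 recalls the algorithm and states the results. Section 3 proves convergence and Section 4 builds the counterexamples. Section 5 applies the results to regression with a non-convex loss.

## 2. GENERALIZED SUBSPACE PURSUIT

For a differentiable $f:\mathbb R^n\to\mathbb R$, consider the problem

$$\text{Find } a^*\in\operatorname{argmin} f(a)\ \text{ s.t. }\ \|a\|_0\le k. \tag{P}$$

### 2.1. Algorithm

The norm $\|\cdot\|$ is Euclidean. The vector $y_J$ keeps the entries of $y$ indexed by $J$, and $y|_s$ keeps $s$ entries of largest magnitude. To minimize $f$ *on* $J$ means to minimize it over the vectors supported in $J$.

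A set $J$ is a *leading set* of $y$ if $|J|\le k$, if $|y_i|\ge|y_j|$ for all $i\in J$ and $j\notin J$, and if $|J|=k$ unless $y$ vanishes outside $J$. The set $\operatorname{supp}(y|_k)$ is an example.

**Algorithm 1** (GSP [1]). Set $\hat a^0=0$ and $T^0=\emptyset$. For $t=0,1,\dots$:

1. Take a leading set $G$ of $\nabla f(\hat a^t)$ and put $S=G\cup\operatorname{supp}(\hat a^t)$.
2. Take a minimizer $b$ of $f$ on $S$.
3. Take a leading set $T^{t+1}\subseteq S$ of $b$.
4. Take a minimizer $\hat a^{t+1}$ of $f$ on $T^{t+1}$.

As in [1], these minimizers are assumed to exist. Our results hold for every choice of minimizers and leading sets.

### 2.2. Theoretical guarantees

Fix $\beta>0$ and put $F=\nabla f/\beta$. Let $\mathcal D_1$ be the set of diagonal matrices whose diagonal entries have magnitude at least $1$.

**Definition 1** (RDP [1]). $F$ has the RDP of order $s$ with constant $\delta$ if, whenever $|\operatorname{supp}(a)\cup\operatorname{supp}(a')|\le s$, some $D\in\mathcal D_1$ satisfies

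$$\|F(a)-F(a')-D(a-a')\|\le\delta\|a-a'\|. \tag{1}$$

Theorem 2 of [1] assumes this property at order $3k$ with $\delta\le\delta_0$, the real root of $x^3+x^2+7x-1$. Its conclusion, for any solution $a^*$ of (P), is

$$\|\hat a^t-a^*\|\le2^{-t}\|a^*\|+\tfrac{15}{\beta}\|\nabla f(a^*)|_{2k}\|. \tag{2}$$

**Definition 2** (Anchored RDP). Let $a^*$ be $k$-sparse with support $S^*$. $F$ has the anchored RDP at $a^*$ with constants $(\delta,\varepsilon)$ if, for every $U\supseteq S^*$ with $|U\setminus S^*|\le2k$ and every $a$ supported in $U$, some $D\in\mathcal D_1$ satisfies

$$\|(F(a)-D(a-a^*))_U\|\le\delta\|a-a^*\|+\varepsilon. \tag{3}$$

**Remark 1.** If $a^*$ solves (P), then $\nabla f(a^*)$ vanishes on $S^*$. The RDP of order $3k$ therefore implies (3), with the same $\delta$ and with $\varepsilon=\|\nabla f(a^*)|_{2k}\|/\beta$.

**Remark 2.** For $D=I$, (3) is a variant of restricted approximate invertibility [7, 8]. Here $D$ may depend on $a$ and may be arbitrarily large.

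Let $\delta_*=\frac12\sqrt{\sqrt{17}-3}$ be the positive root of $2\delta^4+3\delta^2=1$.

**Theorem 3.** *Let $F$ have the anchored RDP at a $k$-sparse $a^*$, with constants $(\delta,\varepsilon)$ and $\delta<\delta_*$. Then for all $t$,*

$$\|\hat a^t-a^*\|\le\rho^t\|a^*\|+C\varepsilon,$$

*where*

$$\rho=\delta\sqrt{\frac{2(1+\delta^2)}{1-\delta^2}}<1,\qquad C=\frac1{1-\delta}\left(1+\frac{\sqrt2\,(1+\sqrt{1+\delta^2})}{(1-\rho)\sqrt{1-\delta^2}}\right).$$

**Theorem 4.** *For every $\delta>\delta_*$ there are $k$, $n$ and a $C^\infty$ cost $f$ with the following properties. Its only stationary point is a $k$-sparse global minimizer $a^*$. Its gradient has the anchored RDP at $a^*$ with constants $(\delta,0)$. Every run of GSP satisfies $\hat a^t=\hat a^1\ne a^*$ for all $t\ge1$.*

The full RDP also compares the iterates with one another, and this allows a larger constant.

**Theorem 5.** *(a) Let $a^*$ solve (P), and let $F$ have the RDP of order $3k$ with $\delta<0.56$. Put $\theta=(0.56^2-\delta^2)/2$. Then for all $t$,*

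$$\|\hat a^t-a^*\|\le\tfrac54(1-\theta)^{t/2}\|a^*\|+\frac3{\theta\beta}\|\nabla f(a^*)|_{2k}\|.$$

*(b) For some $k$ and $n$ there is a strongly convex $C^\infty$ cost, with a $k$-sparse global minimizer $a^*$, whose gradient has the RDP of every order with $\delta=0.635$, and for which every run of GSP satisfies $\hat a^t=\hat a^1\ne a^*$ for all $t\ge1$.*

For $\delta\le0.319$, Theorem 3 gives $\rho\le1/2$ and $C\le11$. By Remark 1, inequality (2) thus holds on more than twice its original range, with $11$ in place of $15$. At $\delta=\delta_0$ we obtain $\rho<0.21$ and $C<5.4$.

The counterexamples use large values of $k$. They limit the thresholds that hold for all $k$, and leave room for better constants when $k$ is fixed.

## 3. PROOFS OF CONVERGENCE

We follow [2] in tracking the part of $a^*$ that the current support misses. The comparison of missed and wrongly chosen indices, with its factor $\sqrt2$, comes from [9, 6]. The gain over [6] in Theorem 3 arises because the error on the current support and the selection error must share a single instance of (3).

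### 3.1. Preliminaries

Assume (3) with $\delta<1$. Write $\gamma=\sqrt{1-\delta^2}$ and $\varepsilon'=\varepsilon/(1-\delta)$. The case $w=0$ of the next lemma is standard; see [10, Lemma 3.1].

**Lemma 6.** *If $u,w,m\ge0$ and $\sqrt{u^2+w^2}\le\delta\sqrt{u^2+m^2}+\varepsilon$, then*

$$\bar u:=\sqrt{u^2+w^2/\gamma^2}\le\delta m/\gamma+\varepsilon'.$$

*Proof.* We may assume $\gamma\bar u>\delta m$. Then $g(s)=\sqrt{\gamma^2\bar u^2+s}-\sqrt{\delta^2m^2+s}$ is non-increasing for $s\ge0$. The hypothesis reads $g(\delta^2u^2)\le\varepsilon$. Since $\bar u\ge u$,

$$\bar u-\delta\sqrt{\bar u^2+m^2}=g(\delta^2\bar u^2)\le\varepsilon.$$

The function $s\mapsto s-\delta\sqrt{s^2+m^2}$ vanishes at $\delta m/\gamma$ and has slope at least $1-\delta$. The claim follows. ∎

Let $y$ minimize $f$ on a set $J$ with $|J|\le2k$. Then $F(y)_J=0$, so (3) gives $\|(y-a^*)_J\|\le\delta\|y-a^*\|+\varepsilon$. Lemma 6 with $w=0$ and the triangle inequality in $\mathbb R^2$ yield

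$$\|(y-a^*)_J\|\le\tfrac\delta\gamma\|a^*_{J^c}\|+\varepsilon',\qquad\|y-a^*\|\le\tfrac1\gamma\|a^*_{J^c}\|+\varepsilon'. \tag{4}$$

Put $m_t=\|a^*_{(T^t)^c}\|$. For a fixed iteration write $x=\hat a^t$, $T=T^t$, $T_+=T^{t+1}$, $m=m_t$ and $m_+=m_{t+1}$. We have $F(x)_T=0$ and $F(b)_S=0$.

The set $U=T\cup G\cup S^*$ is the disjoint union of $T$ and

$$M=S^*\setminus(T\cup G),\qquad N=(S^*\cap G)\setminus T,\qquad W=G\setminus(S^*\cup T).$$

These are the missed, newly found and wrongly selected indices. Also put

$$K=T_+\setminus S^*,\qquad\tau=\max_{i\notin G}|F_i(x)|,\qquad\sigma=\max_{i\notin T_+}|b_i|,$$

where an empty maximum is $0$. If $\tau>0$, then $|G|=k\ge|S^*|$ and $G\cap T=\emptyset$. If $\sigma>0$, then $|T_+|=k$. Hence

$$\tau>0\ \Rightarrow\ |W|\ge|M|+|S^*\cap T|,\qquad\quad\sigma>0\ \Rightarrow\ |K|\ge|S^*\setminus T_+|. \tag{5}$$

Let $e=(F(x)-D(x-a^*))_U$ and $e'=(F(b)-D'(b-a^*))_U$ be residuals given by (3). For $i\in U$,

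$$|e_i|\ge|x_i-a_i^*|-|F_i(x)|,\qquad\text{and }e_i=F_i(x)\text{ if }x_i=a_i^*. \tag{6}$$

The same holds for $e'$ with $b$ in place of $x$.

### 3.2. Proof of Theorem 3

*Selection.* Put $u=\|(x-a^*)_T\|$ and $w=\|e_{M\cup W}\|$. By (6), $u^2+w^2\le\|e\|^2$. Since $\|x-a^*\|^2=u^2+m^2$, Lemma 6 applies to $u,w,m$.

By (6), $|a_i^*|\le|e_i|+\tau$ on $M$, and $|e_i|\ge\tau$ on $W$. With (5), this gives

$$\|a_M^*\|\le\|e_M\|+\|e_W\|\le\sqrt2\,w.$$

Any index of $S^*\setminus S$ outside $M$ lies in $T$ and has $x_i=0$. So $\mu=\|a^*_{S^c}\|$ satisfies $\mu^2\le2w^2+u^2\le2\gamma^2\bar u^2$, because $2\gamma^2\ge1$. Therefore

$$\mu\le\sqrt2\,(\delta m+\gamma\varepsilon'). \tag{7}$$

*Pruning.* Put $L=(S^*\cap S)\setminus T_+$. We have $|a_i^*|\le|b_i-a_i^*|+\sigma$ on $L$, and $|b_i-a_i^*|\ge\sigma$ on $K$. These are disjoint subsets of $S$, so (5) and (4) give

$$\|a_L^*\|\le\sqrt2\,\|(b-a^*)_S\|\le\sqrt2\,(\delta\mu/\gamma+\varepsilon').$$

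Let $B=\sqrt2(1+\sqrt{1+\delta^2})$. From $m_+^2=\mu^2+\|a_L^*\|^2$ and (7),

$$m_+\le\frac{\sqrt{1+\delta^2}}\gamma\,\mu+\sqrt2\,\varepsilon'\le\rho m+B\varepsilon'.$$

The condition $\rho<1$ is equivalent to $\delta<\delta_*$.

*Iteration.* In the first iteration $|S|\le k$, so $b$ is supported in $T^1$ and $\hat a^1$ minimizes $f$ on all of $S$. We may thus take $T^1=S$ without changing the iterates. Then (7) gives $m_1\le\gamma\rho\|a^*\|+B\varepsilon'$. By induction,

$$m_t\le\gamma\rho^t\|a^*\|+B\varepsilon'/(1-\rho)\qquad(t\ge1).$$

The second inequality in (4) now gives the theorem, the case $t=0$ being trivial. ∎

### 3.3. Proof of Theorem 5(a)

Take $\varepsilon$ as in Remark 1, and put $d=0.56^2=0.3136$. The RDP provides a third residual $e''=F(x)-F(b)-D''(x-b)$, with $\|e''\|\le\delta\|x-b\|$.

We add the three inequalities with weights, in the spirit of performance estimation [11]. The weights depend on the iteration through the ratio $r=|W|/|M|$, where we set $r=\infty$ if $\tau=0$ or $M=\emptyset$. By (5), $r\ge1$.

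*The weights.* For $p>0$ and $q\ge0$ write $p:q=pq/(p+q)$. The Cauchy–Schwarz inequality gives

$$py^2+qz^2\ge(p:q)(|y|+|z|)^2. \tag{8}$$

Given weights $\lambda$ and $\kappa$, define

$$c_M=1+(\lambda:\kappa),\qquad c_T=(1-d)\big(\lambda+(1:\kappa)\big),$$

$$c_W=(1-d)\lambda-d\kappa,\qquad A=d+\frac{d(1-d)\kappa\lambda}{c_W}.$$

Choose $\lambda$, $\kappa$ and a number $c$ from the row below whose range contains $r$. Let $r_0$ be the left end of that range. The parameters $\lambda,\kappa,c$ are exact, and derived values are truncated to four decimals.

| Row | Range of $r$ | $\lambda$ | $\kappa$ | $c$ | $c_M$ | $c_T$ | $c_W$ | $A$ |
|---|---|---|---|---|---|---|---|---|
| 1 | $[1,1.035)$ | 0.884 | 0.9 | 9 | 1.4459 | 0.9319 | 0.3245 | 0.8412 |
| 2 | $[1.035,1.25)$ | 0.87 | 0.6 | 2 | 1.3551 | 0.8545 | 0.4090 | 0.5883 |
| 3 | $[1.25,2)$ | 0.88 | 0.2 | 1 | 1.1629 | 0.7184 | 0.5413 | 0.3835 |
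| 4 | $[2,\infty]$ | 0.92 | 0 | $c_T$ | 1 | 0.6314 | 0.6314 | 0.3136 |

Substitution gives:

| Row | $c_M:r_0$ | $d(1+\lambda)$ | $((1-d)\lambda):(c_T-d\kappa)$ | $c_T:c$ |
|---|---|---|---|---|
| 1 | 0.5911 | 0.5908 | 0.3137 | 0.8444 |
| 2 | 0.5868 | 0.5864 | 0.3149 | 0.5987 |
| 3 | 0.6024 | 0.5895 | 0.3144 | 0.4180 |
| 4 | 0.6666 | 0.6021 | 0.3157 | 0.3157 |

Every row therefore satisfies $c\ge c_T\ge c_W>0$, $c_T>d\kappa$, $d\le A\le1$, and

- (C1) $c_M:r_0\ge d(1+\lambda)$;
- (C2) $((1-d)\lambda):(c_T-d\kappa)\ge d$;
- (C3) $A\le c_T:c$ and $A\le c_M-d(1+\lambda)$.

Rows 1–3 also satisfy

- (C4) $c_W\,r\ge c\,(r-1)$,

as one checks at the right end of each range.

*Bounds for each coordinate.* For $i\in U$ put

$$\ell_i=\big[e_i^2-d(x_i-a_i^*)^2\big]+\lambda\big[(e_i')^2-d(b_i-a_i^*)^2\big]+\kappa\big[(e_i'')^2-d(x_i-b_i)^2\big].$$

Write $\alpha=|a_i^*|$ and $\Delta_i=\alpha^2(\mathbf 1_{i\notin T_+}-\mathbf 1_{i\notin T})$, so that $\sum_U\Delta_i=m_+^2-m^2$. We use (6) and (8) in five cases.

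1. **$i\in M$.** Here $x_i=b_i=0$ and $\Delta_i=0$. Since $e_i''=F_i(x)-F_i(b)$, both $|e_i|$ and $|e_i'|+|e_i''|$ are at least $(\alpha-\tau)_+$. By (C1),
$$\ell_i\ge c_M(\alpha-\tau)_+^2-d(1+\lambda)\alpha^2\ge-r_0\tau^2.$$

2. **$i\in T\setminus S$.** Again $x_i=b_i=0$, and now $F_i(x)=0$. The same estimate with $0$ in place of $\tau$, followed by (C3), gives $\ell_i\ge A\alpha^2=A\Delta_i$.

3. **$i\in W$.** Here $x_i=a_i^*=0$, $|e_i|\ge\tau$ and $|e_i'|\ge|b_i|$. So $\Delta_i=0$ and $\ell_i\ge\tau^2+c_Wb_i^2$.

4. **$i\in N$.** Here $x_i=0$ and $F_i(b)=0$, so
$$\ell_i\ge-d\alpha^2+(1-d)\lambda(b_i-a_i^*)^2-d\kappa b_i^2.$$
If $i\in T_+$, minimizing over $b_i$ gives $\ell_i\ge-A\alpha^2=A\Delta_i$. Otherwise $\Delta_i=0$, and (C2) gives $\ell_i\ge-c_Tb_i^2\ge-c_T\sigma^2$.

5. **$i\in T\cap S$.** Here $F_i(x)=F_i(b)=0$, so
$$\ell_i\ge(1-d)\big[(x_i-a_i^*)^2+\lambda(b_i-a_i^*)^2+\kappa(x_i-b_i)^2\big]\ge c_T(b_i-a_i^*)^2.$$
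If $i\in S^*\setminus T_+$, then (C3) gives $\ell_i\ge c_T(\alpha-\sigma)_+^2\ge A\Delta_i-c\sigma^2$. Otherwise $\Delta_i=0$ and $\ell_i\ge0$, with $\ell_i\ge c_T\sigma^2$ when $i\in K$.

*Counting.* Let $n_1=|N\setminus T_+|$ and $n_2=|(T\cap S\cap S^*)\setminus T_+|$. Summing the five cases,

$$\sum_U\ell_i\ge A(m_+^2-m^2)+\tau^2(|W|-r_0|M|)+\sigma^2X,$$

where

$$X=c_W|K\cap W|+c_T|K\cap T|-c_Tn_1-c\,n_2.$$

The term in $\tau^2$ is non-negative by the choice of $r_0$. Suppose $\sigma>0$. Then $|K|\ge|M|+n_1+n_2$ by (5), and $K\subseteq W\cup T$. In row 4 we have $c=c_T=c_W$, so $X\ge0$. In rows 1–3 we have $\tau>0$, so $n_2\le|W|-|M|$ by (5). With (C4),

$$X\ge c_T|M|-(c_T-c_W)|W|-(c-c_T)n_2\ge c_W|W|-c(|W|-|M|)\ge0.$$

In all cases, $\sum_U\ell_i\ge A(m_+^2-m^2)$.

*Contraction.* Since $\delta^2+\theta=d-\theta$, Young's inequality gives $(\delta R+\varepsilon)^2\le(d-\theta)R^2+d\varepsilon^2/\theta$ for all $R\ge0$. Apply this to $e$ and $e'$. As $\|x-a^*\|\ge m$, $\lambda\le1$ and $\|e''\|^2\le d\|x-b\|^2$, we get

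$$\sum_U\ell_i\le-\theta m^2+2d\varepsilon^2/\theta.$$

Because $d\le A\le1$, it follows that $m_+^2\le(1-\theta)m^2+2\varepsilon^2/\theta$, whichever row was used. Hence

$$m_t\le(1-\theta)^{t/2}\|a^*\|+\sqrt2\,\varepsilon/\theta.$$

Finally apply (4), using $1/\gamma\le5/4$ and $1/(1-\delta)\le1/\theta$. ∎

## 4. COUNTEREXAMPLES

Both constructions use five blocks of coordinates $H,N,M,Z,W$, of sizes $1,\ p,\ q,\ p+q,\ q+1$. Put

$$k=1+p+q,\qquad T=H\cup Z,\qquad S=T\cup N\cup W.$$

The target $a^*$ is positive and constant on each of $H,N,M$, and zero elsewhere. Its entry on $H$ is a large number $h$. We write $v=a-a^*$.

A set *dominates* a vector if every entry in the set is strictly larger in magnitude than every entry outside it. We shall arrange that:

- (i) $T$ dominates $\nabla f(0)$;
- (ii) $f$ has a unique minimizer $x$ on $T$, and $\operatorname{supp}(x)=T$;
- (iii) $N\cup W$ dominates $\nabla f(x)$;
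- (iv) $f$ has a unique minimizer $b$ on $S$, and $T$ dominates $b$.

Since $|T|=|N\cup W|=k$, these conditions force $\hat a^t=x\ne a^*$ for all $t\ge1$.

For $\eta>0$, fix a convex non-increasing $C^\infty$ function $\psi_\eta$ that vanishes on $[\eta,\infty)$ and has $\psi_\eta'(0)=-1$. Put $\Psi_\eta(a)=\sum_{i\in N}\psi_\eta(a_i)$. This term makes GSP select the block $N$, whose small entries are then pruned.

### 4.1. Proof of Theorem 4

*Parameters.* We may assume $\delta<1$. Fix $d\in(\delta_*^2,\delta^2)$ and put $r=d/(1-d)$. Then $d(1+2r)>1/2$, so some $\nu>0$ satisfies

$$r<\nu^2<2r,\qquad d(1+\nu^2)>1/2.$$

Put $\alpha=\nu/(2\sqrt p)$. Choose $\omega>1$ close to $1$, and $q$ and $p/q$ large, so that

$$R_0:=\alpha^2\big(p+\omega^2(p+q)\big)<r,\qquad\frac{q+\omega^2(q+1)}{4q}<d(1+\nu^2). \tag{9}$$

This is possible because the left sides tend to $\nu^2/2$ and $1/2$. Define five vectors by their entries on each block:

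| | $H$ | $N$ | $M$ | $Z$ | $W$ |
|---|---|---|---|---|---|
| $a^*$ | $h$ | $2\alpha$ | $1/\sqrt q$ | 0 | 0 |
| $x^0$ | $h$ | 0 | 0 | 0 | 0 |
| $b$ | $h$ | $\alpha$ | 0 | $\omega\alpha$ | 0 |
| $z^0$ | 0 | 0 | 0 | $2\alpha+2$ | 0 |
| $z^1$ | 0 | 0 | $1/(2\sqrt q)$ | 0 | $\omega/(2\sqrt q)$ |

Take $h>\|z^0\|/\sqrt d$. With (9), this gives

$$\|z^0\|<\sqrt d\,\|a^*\|,\qquad\|z^1\|<\sqrt d\,\|x^0-a^*\|. \tag{10}$$

*A cost with a flat region.* Let $\varphi$ be $C^\infty$, with $\varphi=0$ on $(-\infty,0]$, $0\le\varphi'\le1$, and $\varphi'=1$ on $[r-R_0,\infty)$. Put

$$f_0(a)=\tfrac12\|v\|^2+\tfrac12\varphi\big(r\|v_M\|^2-\|v_{M^c}\|^2\big)+\Psi_\alpha(a).$$

Then $\nabla f_0(a)=Dv-\varphi'\,v_{M^c}$ for a diagonal $D\ge I$. Indeed, the extra term on $M$ is $r\varphi'v_M$, and on $N$ the derivative $\psi_\alpha'(a_i)\le0$ vanishes unless $v_i<0$. Wherever $\varphi'\ne0$ we have $\|v_{M^c}\|^2<r\|v_M\|^2$, that is, $\|v_{M^c}\|^2<d\|v\|^2$. Thus

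$$\|\nabla f_0(a)-Dv\|\le\sqrt d\,\|v\|\qquad\text{for all }a. \tag{11}$$

For $a$ supported in $S$ we have $\|v_M\|=1$. Writing $R=\|v_{M^c}\|^2$,

$$f_0(a)=\tfrac12\big(1+R+\varphi(r-R)\big)+\Psi_\alpha(a).$$

The first term is non-decreasing in $R$ and constant on $[0,R_0]$. At $b$ we have $R=R_0$ and $\Psi_\alpha=0$. So $b$ minimizes $f_0$ on $S$, and $f_0(b)\le(1+r)/2$.

For $a$ supported in $T$ we have $R\ge\nu^2>r$, so $f_0(a)=f_0(x^0)+\frac12\|a-x^0\|^2$. In particular $f_0(0)>f_0(x^0)>f_0(b)$.

*Local changes.* Take disjoint closed balls $B_0,B_1,B_2$ centered at $0,x^0,b$, none containing $a^*$. By continuity and (10), they can be chosen so small that:

- on $B_j$, for $j=0,1$, the argument of $\varphi$ is negative and $\|z^j\|\le\sqrt d\,\|v\|$;
- $\min_{B_0}f_0>f_0(x^0)$ and $\min_{B_1}f_0>f_0(b)$;
- $B_2$ contains no vector supported in $T$.

Let $\chi_j:\mathbb R^n\to[0,1]$ be $C^\infty$ and supported in $B_j$. We require that $\chi_0$ and $\chi_1$ equal $1$ near the centers of their balls, and that $\chi_2$ equal $1$ at $b$ only. For small $\zeta>0$ define

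$$f(a)=f_0(a)+\zeta\sum_{j=0}^1\chi_j(a)\tanh\frac{\langle z^j,a\rangle}\zeta-\zeta\chi_1(a)\sum_{i\in Z}a_i-\zeta\chi_2(a).$$

We have $f-f_0=O(\zeta)$ uniformly. On $B_j$, for $j=0,1$, we have $\nabla f(a)=Dv+s(a)z^j+O(\zeta)$ with $s(a)\in[0,1]$. On $B_2$ we have $\nabla f=\nabla f_0+O(\zeta)$. Since $\|v\|$ is bounded away from zero on the balls, (11) and the choice of the balls give, for small $\zeta$,

$$\|\nabla f(a)-Dv\|\le\delta\|v\|\qquad\text{for all }a\in\mathbb R^n.$$

This implies the anchored RDP with $\varepsilon=0$. It also gives $\langle\nabla f(a),v\rangle\ge(1-\delta)\|v\|^2$, so $a^*$ is the only stationary point and the global minimizer.

*The trajectory.* We check (i)–(iv) for small $\zeta$.

(i) The entries of $\nabla f(0)$ on $H,N,M,Z,W$ have magnitudes $h$, $2\alpha+1$, $1/\sqrt q$, $2\alpha+2$ and $0$. Moreover $h>2\alpha+2$.

(ii) On the vectors supported in $T$ and lying outside $B_0$, $f$ agrees with

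$$f_0(x^0)+\tfrac12\|a-x^0\|^2-\zeta\chi_1(a)\sum_{i\in Z}a_i.$$

This function is strictly convex. Its stationary point is $x=x^0+\zeta\mathbf 1_Z$, where its value is at most $f_0(x^0)$. On $B_0$ we have $f>f_0(x^0)$.

(iii) The entries of $\nabla f(x)$ vanish on $T$. On $N,W,M$ their magnitudes are $2\alpha+1$, $\omega/(2\sqrt q)$ and $1/(2\sqrt q)$.

(iv) Let $a$ be supported in $S$. Outside $B_0\cup B_1$ we have $f(a)=f_0(a)-\zeta\chi_2(a)\ge f_0(b)-\zeta$, with equality only at $b$. On $B_0\cup B_1$ we have $f>f_0(b)$. Finally, $T$ dominates $b$ because $\omega>1$. ∎

### 4.2. Proof of Theorem 5(b)

Take $q=30$ and $p=400q$. Let $P:\mathbb R^n\to\mathbb R^4$ give the coordinates along the unit vectors $\mathbf 1_J/\sqrt{|J|}$, for $J=Z,N,M,W$ in this order. Choose $a^*$ with $Pa^*=(0,\frac34,1,0)$. The symmetric matrix

$$Q=\begin{pmatrix}19&-5&11&-13\\-5&-11&19&13\\11&19&5&13\\-13&13&13&-13\end{pmatrix}$$

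satisfies $Q^2=26^2I$. With $\zeta=1/2000$, and positive $\Gamma,\Lambda,\eta$ to be chosen, put

$$f(a)=\tfrac12\|v_{H^c}\|^2-\tfrac1{82}\langle QPv,Pv\rangle+\tfrac12\big(v_H+\zeta(Pv)_Z\big)^2+\tfrac\Gamma2\|a_W\|^2+\Lambda\Psi_\eta(a).$$

The Hessian of the first three terms differs from $I$ by at most $26/41+\zeta+\zeta^2<0.635$ in operator norm. The last two terms are separable and convex, so the increment of their gradient between $a$ and $a'$ is a non-negative diagonal matrix times $a-a'$. Hence $f$ is strongly convex, and $\nabla f$ has the RDP of every order with constant $0.635$. If $\eta$ is below the entries of $a_N^*$, then $a^*$ is the global minimizer.

First take $\Lambda=0$. By symmetry and uniqueness, the minimizers $x$ on $T$ and $b$ on $S$ are constant on each block. Minimizing over $a_H$ cancels the third term, so their entries outside $H$ do not depend on $h$.

*The minimizer on $T$.* Write $P(a^*-x)=(u,\frac34,1,0)$. Stationarity on $Z$ reads $41u=19u-\frac{15}4+11$, so $u=29/88\ne0$. The entries of $\nabla f(x)$ on $M$ and on $W$ then have magnitudes

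$$\frac{145/8}{41\sqrt{30}}\quad\text{and}\quad\frac{1625/88}{41\sqrt{31}},$$

and the second is strictly larger.

*The minimizer on $S$.* As $\Gamma\to\infty$, $P(a^*-b)$ tends to $(z,y,1,0)$, where

$$22z+5y=11,\qquad5z+52y=19.$$

Thus $z=159/373$ and $y=121/373$, and

$$Pb\to\tfrac1{1492}(-636,\ 635,\ 0,\ 0).$$

We have $636/\sqrt{p+q}>635/\sqrt p$. So we can fix $\Gamma$ such that $b$ is positive on $N$, and strictly larger in magnitude on $Z$ than on $N\cup W$.

*The remaining parameters.* Fix $\eta$ below the entries of $b_N$ and $a_N^*$. The function $\Psi_\eta$ is non-negative, vanishes at $b$, and is constant on the vectors supported in $T$. Hence $x$ and $b$ remain the minimizers for every $\Lambda>0$. This term changes $\nabla f(x)$ only on $N$, by $-\Lambda$, so a large $\Lambda$ gives (iii).

Finally let $h$ grow. The magnitudes of $x_H$, of $b_H$, and of the entries of $\nabla f(0)$ on $H\cup Z$ tend to infinity. The other entries of $\nabla f(0)$ stay fixed. A large $h$ therefore gives (i), (ii) and (iv). ∎

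## 5. APPLICATION TO NON-CONVEX REGRESSION

Suppose that $y=\Phi a^*+\xi$, where $a^*$ is $k$-sparse and $\Phi$ has restricted isometry constant $\delta_{3k}$. Consider the cost $f(a)=\sum_jL((\Phi a-y)_j)$, with $L$ differentiable.

**Proposition 7.** *Assume that $|L'(s)-s|\le\omega|s|$ for all $s$, and that $\delta:=\delta_{3k}+\omega(1+\delta_{3k})<\delta_*$. With $\rho$ and $C$ as in Theorem 3,*

$$\|\hat a^t-a^*\|\le\rho^t\|a^*\|+C(1+\omega)\sqrt{1+\delta_{3k}}\,\|\xi\|.$$

*Proof.* Let $U$ and $a$ be as in Definition 2, and put $v=a-a^*$. Then $\nabla f(a)=\Phi^T(\Phi v-\xi+z)$ with $\|z\|\le\omega\|\Phi v-\xi\|$. The RIP gives

$$\|(\nabla f(a)-v)_U\|\le\delta_{3k}\|v\|+\sqrt{1+\delta_{3k}}\,(\|\xi\|+\|z\|)\le\delta\|v\|+(1+\omega)\sqrt{1+\delta_{3k}}\,\|\xi\|.$$

Theorem 3 now applies with $\beta=1$. ∎

The loss with $L'(s)=s(1+\omega\sin s)$, $\omega>0$, satisfies the condition on $L$. It is not convex, and its second derivative is unbounded above and below. Since $L'$ is not injective, the RDP fails for every $\beta$ and every constant below $1$, even for $\Phi=I$. The anchored property is therefore strictly weaker than the RDP.

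## 6. CONCLUSION

Under the hypothesis of [1], GSP converges linearly, up to the gradient error term, for every constant below $0.56$, and it can fail at $0.635$. Under the weaker anchored hypothesis, the optimal threshold valid for all $k$ is $\frac12\sqrt{\sqrt{17}-3}$. The two hypotheses thus have different thresholds.

The exact threshold under the full RDP remains to be found, as do the best rate and error constants. We have also not settled whether the regularized Poisson cost of [1] satisfies a useful form of either property.

## 7. REFERENCES

[1] F.-X. Dupé and S. Anthoine, "Generalized Subspace Pursuit and an application to sparse Poisson denoising," in *IEEE Int. Conf. on Image Processing*, 2014. hal-01071760.

[2] W. Dai and O. Milenkovic, "Subspace pursuit for compressive sensing signal reconstruction," *IEEE Trans. Inf. Theory*, vol. 55, no. 5, pp. 2230–2249, 2009.

[3] S. Bahmani, B. Raj, and P. Boufounos, "Greedy sparsity-constrained optimization," *J. Mach. Learn. Res.*, vol. 14, pp. 807–841, 2013.

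[4] P. Jain, A. Tewari, and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," arXiv:1410.5137, 2014.

[5] F.-X. Dupé and S. Anthoine, "Generalized greedy alternatives," *Appl. Comput. Harmon. Anal.*, 2020.

[6] C.-B. Song, S.-T. Xia, and X.-J. Liu, "Improved analyses for SP and CoSaMP algorithms in terms of restricted isometry constants," arXiv:1309.6073, 2013.

[7] M. P. Friedlander, H. Jeong, Y. Plan, and Ö. Yılmaz, "NBIHT: An efficient algorithm for 1-bit compressed sensing with optimal error decay rate," *IEEE Trans. Inf. Theory*, vol. 68, no. 2, 2022.

[8] J. Chen and A. Maleki, "Instance optimal sparse recovery from nonlinear observations: A unified framework," arXiv:2609.02120, 2026.

[9] S. Foucart, "Hard thresholding pursuit: An algorithm for compressive sensing," *SIAM J. Numer. Anal.*, vol. 49, no. 6, pp. 2543–2563, 2011.

[10] Y.-B. Zhao and Z.-Q. Luo, "Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms," arXiv:2007.01451, 2020.

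[11] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: A novel approach," *Math. Program.*, vol. 145, pp. 451–482, 2014.
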